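# Tight Approximation Schemes for Robust Discrete Arc Sizing in Tree-Shaped Potential Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinius et al. (2019) reduce the robust choice of discrete arc sizes in a tree-shaped potential network to a finite mixed-integer program, and they show that the problem is NP-complete. We determine how fast its cost can be approximated when the potential bounds must hold exactly in every scenario. Assume that costs are nonnegative, that potential losses are rational, and that enlarging an arc never increases its loss. Then a feasible sizing of at most $1+\varepsilon$ times the optimal cost can be found in time $N^{O(1/\varepsilon)}$, where $N$ is the input length. If the number of sizes per arc and the ratio of their costs are bounded by constants, time $2^{O(1/\varepsilon)}N^{O(1)}$ suffices. Under the Exponential Time Hypothesis, the term $O(1/\varepsilon)$ is optimal in both bounds, even on a path of identical gas pipes with two diameters and two supplying nodes. Finally, deciding whether any feasible sizing exists becomes NP-hard if the network has one cycle, if the node capacities may exclude zero, or if the monotonicity of the losses is dropped.

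*Key words and phrases.* Discrete arc sizing, Potential networks, Robust optimization, Approximation schemes, Exponential Time Hypothesis.

## 1. Introduction

In gas, hydrogen, and water networks, the flow along a pipe is driven by the difference of the potentials at its ends. A narrow pipe is cheap but causes a large loss of potential, and these losses add up along paths. In robust discrete arc sizing, one picks a size for each arc from a finite list. The aim is to minimize cost while keeping all potentials within their bounds, for every balanced load that respects given node capacities.

In Robinius et al. (2019), this problem is studied on trees. Under assumptions on the potential bounds, quadratically many scenarios are shown to suffice. This gives a mixed-integer linear program of polynomial size, which is applied to hydrogen networks there and in Reuß et al. (2019). From the NP-completeness of the problem, whose hardness part goes back to Yates et al. (1984), the authors conclude that a qualitatively better solution method should not be expected.

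In Labbé, Plein, and Schmidt (2020), the feasibility of a *given* network is characterized for general potential bounds. Testing it is polynomial on trees and on a cycle (Labbé, Plein, Schmidt, and Thürauf 2021), but coNP-hard in general (Thürauf 2022). An exact method for robust design on general graphs is developed in Thürauf et al. (2024), and Pfetsch et al. (2026) survey the area. We are not aware of an approximation guarantee for the robust sizing problem on trees.

Some neighboring problems are better understood. If all flow is directed to or from one node, a subtree can be summarized by its cost and one potential value. This is the basis of the dynamic program of Rothfarb et al. (1970), and rounding the costs yields a fully polynomial approximation scheme (FPTAS). Related schemes appear in Marathe et al. (1998) for diameter bounds and in Chan et al. (2019) for effective resistances.

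With several entries, an arc may carry flow in either direction, and a subtree needs two potential values besides its cost. General rounding methods keep only one of these three criteria exact; cf. Herzel et al. (2021). They therefore lead to slight violations of the bounds. The scheme of Frieze and Clarke (1984) keeps a fixed number of knapsack constraints exactly, but a tree has constraints for all of its leaves.

We give approximation schemes that keep all bounds, and we show that their dependence on the accuracy cannot be improved. The results hold under Assumption 2.1, which mainly says that a larger size never causes a larger loss. The lower bounds rely on the Exponential Time Hypothesis (ETH).

| Sizes available on an arc | Factor $1+\varepsilon$ is achievable in time | Impossible under ETH |
|---|---|---|
| Arbitrary finite list | $N^{O(1/\varepsilon)}$ | $f(1/\varepsilon)\,N^{o(1/\varepsilon)}$, for any $f$ |
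| Bounded number and bounded cost ratio | $2^{O(1/\varepsilon)}N^{O(1)}$ | $2^{o(1/\varepsilon)}N^{O(1)}$ |

The lower bounds adapt the reductions for two-dimensional knapsack of Magazine and Chern (1984), Kulik and Shachnai (2010), and Jansen et al. (2016). Here, all pipes are identical and the numbers are encoded in the demands.

Most of the work goes into showing that arbitrary trees are no harder than these examples. The loss along a path can take exponentially many values. We compute a polynomial list of candidate values for each node in advance. We then prove that *every* sizing can be enlarged, at a small fraction of its cost, so that these candidates certify all of its original loss bounds at once.

Section 2 states the model and reduces it to rooted trees. Section 3 constructs the candidate lists, and Section 4 turns them into algorithms. Section 5 contains the lower bounds, and Section 6 concludes.

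## 2. Modeling and Basic Results

### 2.1. Robust Sizing

Let $G=(V,A)$ be an oriented tree with at least two nodes. Each node $v$ has potential bounds $\underline\pi_v\le\bar\pi_v$ and capacities $\underline b_v\le0\le\bar b_v$. The set of *scenarios* is
$$B=\Big\{b\in\mathbb R^V:\ \sum_{v\in V}b_v=0,\ \ \underline b\le b\le\bar b\Big\}.$$
Each arc $a$ has a finite set $D_a$ of positive sizes. A size $\delta\in D_a$ comes with a cost $c_{a,\delta}$ and a continuous, strictly increasing, odd function $\psi_a(\delta,\cdot)$.

A *sizing* is a vector $d\in\prod_aD_a$, and its cost is $c(d)=\sum_ac_{a,d_a}$. It is *feasible* if for every $b\in B$ there are flows $q$ and potentials $\pi$ such that the net outflow at each node $v$ is $b_v$ and
$$\pi_u-\pi_v=\psi_a(d_a,q_a)\quad\text{for } a=(u,v)\in A,\qquad \underline\pi\le\pi\le\bar\pi.$$
A *$(1+\varepsilon)$-approximation* is a feasible sizing whose cost is at most $1+\varepsilon$ times the minimum. Throughout, $0<\varepsilon\le1$.

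For adjacent nodes $u,v$, let $V_{u,v}$ be the component containing $u$ after the arc between them is deleted. The flow from $u$ to $v$ is at most
$$\bar q_{u,v}=\min\Big\{\sum_{w\in V_{u,v}}\bar b_w,\ \sum_{w\in V_{v,u}}|\underline b_w|\Big\}.$$

**Assumption 2.1.**

(a) For every arc $a$ and every $q\ge0$, the value $\psi_a(\delta,q)$ is nonincreasing in $\delta$.

(b) Costs are nonnegative and all data are rational. This includes the values $\psi_a(\delta,\bar q_{u,v})$ and $\psi_a(\delta,\bar q_{v,u})$ for $a=(u,v)$, which count toward the input length $N$.

An instance has a *$(\sigma,R)$-bounded catalog* if $|D_a|\le\sigma$ and $c_{a,\delta}\le R\,c_{a,\delta'}$ for all $a\in A$ and $\delta,\delta'\in D_a$.

**Example 2.2** (Gas and Hydrogen Pipes). Sizes are diameters and potentials are squared pressures. The Weymouth law with constant friction, $\psi_a(\delta,q)=\beta_aq|q|/\delta^5$ with $\beta_a>0$, satisfies Assumption 2.1(a). If all pipes come from one fixed list of diameters with positive prices per meter, then $\sigma$ and $R$ do not depend on the network.

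### 2.2. Two Characterizations of Feasibility

For any nodes $u,v$, let $\ell_d(u,v)\ge0$ be the sum of $\psi_a(d_a,\bar q_{x,y})$ over the steps $x\to y$ of the path from $u$ to $v$, where $a$ joins $x$ and $y$. The first lemma is known from Robinius et al. (2019) and Labbé, Plein, and Schmidt (2020). It does not need Assumption 2.1.

**Lemma 2.3.** *A sizing $d$ is feasible if and only if $\ell_d(u,v)\le\bar\pi_u-\underline\pi_v$ for all $u,v\in V$.*

*Proof.* A scenario determines the flows, and it determines the potentials up to a common shift. A suitable shift exists if and only if $\pi_u-\pi_v\le\bar\pi_u-\underline\pi_v$ for all $u,v$. Since $\pi_u-\pi_v\le\ell_d(u,v)$, it remains to find a scenario with equality.

The sets $V_{x,y}$ for the steps $x\to y$ from $u$ to $v$ form a chain. Order $V$ so that each of them is an initial segment. Start from $b=\underline b$ and raise the coordinates toward $\bar b$, one after another, until their sum is zero. For each step, $b=\bar b$ holds on $V_{x,y}$ or $b=\underline b$ holds on $V_{y,x}$. Hence the flow from $x$ to $y$ is $\bar q_{x,y}$. □

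Under Assumption 2.1, enlarging arcs thus preserves feasibility. We discard every size for which a larger one is cheaper, so that $c_{a,\delta}$ is nondecreasing in $\delta$.

The second characterization is a directed analog of the center of a tree; cf. Handler (1973). For adjacent nodes $r,s$, put
$$\underline p_{r,s}(d)=\max_{v\in V_{r,s}}\{\underline\pi_v+\ell_d(r,v)\},\qquad \bar p_{r,s}(d)=\min_{u\in V_{r,s}}\{\bar\pi_u-\ell_d(u,r)\}.$$

**Lemma 2.4.** *A sizing $d$ is feasible if and only if there are adjacent nodes $r,s$ with*
$$\underline p_{r,s}\le\bar p_{r,s},\qquad \underline p_{s,r}\le\bar p_{s,r},\tag{1}$$
$$\underline p_{s,r}+\ell_d(r,s)\le\bar p_{r,s},\qquad \underline p_{r,s}+\ell_d(s,r)\le\bar p_{s,r}.\tag{2}$$

*Proof.* Condition (2) is the condition of Lemma 2.3 for the pairs that are separated by the arc between $r$ and $s$. For $u,v\in V_{r,s}$, Condition (1) gives
$$\ell_d(u,v)\le\ell_d(u,r)+\ell_d(r,v)\le\bar\pi_u-\underline\pi_v,$$
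and the other side is symmetric. This proves sufficiency.

Let $d$ be feasible and suppose that no arc satisfies (1). Point each arc $\{h,y\}$ toward an end $h$ with $\underline p_{h,y}>\bar p_{h,y}$. Since $G$ is a tree, there is a node $h$ toward which all incident arcs point. Call a pair $(u,v)$ *bad* if
$$\ell_d(u,h)+\ell_d(h,v)>\bar\pi_u-\underline\pi_v.$$
For each neighbor $y$ of $h$, the set $V_{h,y}$ contains a bad pair.

Take any bad pair $(u,v)$. By feasibility, the path from $u$ to $v$ avoids $h$, so $u,v\in V_{y,h}$ for some neighbor $y$. Take a bad pair $(u',v')$ in $V_{h,y}$. The paths from $u$ to $v'$ and from $u'$ to $v$ both pass through $h$. Adding the two inequalities yields
$$\ell_d(u,v')+\ell_d(u',v)>(\bar\pi_u-\underline\pi_{v'})+(\bar\pi_{u'}-\underline\pi_v),$$
which contradicts Lemma 2.3. □

## 3. Existence of Small Label Systems

By Lemma 2.4, it suffices to control the losses to and from a root. In this section we treat one direction.

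Let $T$ be a tree with $n$ nodes and root $r$. We identify each node $v\ne r$ with the arc to its parent and write $D_v$ and $c_{v,\delta}$ accordingly. Let $P_v$ be the set of nodes on the path from $r$ to $v$, including $v$ and excluding $r$. "Lower" means farther from the root. Each arc has a nonincreasing *loss function* $\lambda_v:D_v\to\mathbb Q_{\ge0}$, and we put
$$\Lambda_v(d)=\sum_{u\in P_v}\lambda_u(d_u).$$

A *labeling* for $d$ is a vector $x$ with $x_r=0$ and $x_v\ge x_u+\lambda_v(d_v)$ whenever $u$ is the parent of $v$. It satisfies $x_v\ge\Lambda_v(d)$, and it is also a labeling for every larger sizing.

**Definition 3.1.** Let $0<\eta\le1$. Finite sets $X_v\subset\mathbb Q$ form an *$\eta$-label system* if for every sizing $d$ there are a sizing $d'\ge d$ and a labeling $x$ for $d'$ such that
$$c(d')\le(1+\eta)\,c(d)\qquad\text{and}\qquad x_v\in X_v,\quad x_v\le\Lambda_v(d)\quad\text{for all }v.$$

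We always take $X_r=\{0\}$ and may assume $n\ge2$.

### 3.1. Rounding and Selection

Enlarging one arc creates slack at all nodes below it. The first lemma uses this slack for rounding. For $d\le d'$, define
$$\tau_v=\max_{u\in P_v}\{\lambda_u(d_u)-\lambda_u(d'_u)\},\qquad\tau_r=0.\tag{3}$$
These numbers lie in the set $\Theta$ of all differences $\lambda_u(\delta)-\lambda_u(\delta')$ with $\delta\le\delta'$ in $D_u$. Note that $0\in\Theta$ and $|\Theta|\le N^2$.

**Lemma 3.2.** *Let $d\le d'$, and let numbers $y_v$ satisfy $|y_v-\Lambda_v(d)|\le E\tau_v$ for all $v\ne r$. Then $d'$ has a labeling $x\le\Lambda(d)$ with $x_v=y_v+j_v\tau_v/n$ for $v\neq r$, where the $j_v$ are integers with $|j_v|\le n(E+1)$.*

*Proof.* Put $z_v=\Lambda_v(d)-\tau_v$. If $u$ is the parent of $v$, then
$$\tau_u\le\tau_v\le\tau_u+\lambda_v(d_v)-\lambda_v(d'_v).$$
Hence $z$ is a labeling for $d'$. Choose $j_v$ so that
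$$(|P_v|-1)\,\tau_v/n\ \le\ x_v-z_v\ \le\ |P_v|\,\tau_v/n.$$
If $\tau_v=0$, then $y_v=z_v$ and we take $j_v=0$. The difference $x-z$ is zero at the root and does not decrease from parent to child. So $x$ is a labeling for $d'$ as well. Finally, $\Lambda_v(d)-\tau_v\le x_v\le\Lambda_v(d)$, which also gives the bound on $j_v$. □

The second lemma decides where to buy slack. An *offer* has a location in $T$, a nonnegative price, and a gain. The proof is a simple polychromatic coloring argument; cf. Asinowski et al. (2013).

**Lemma 3.3.** *Let $k\ge1$ be an integer. From any finite set of offers, one can select a subset with at most $1/k$ of the total price such that the following holds for all $v$ and $\tau$. If at least $k$ offers located in $P_v$ have gain greater than $\tau$, then one of these is selected.*

*Proof.* Rank the offers by gain, breaking ties in a fixed way. Process them by increasing depth of their location. For an offer $o$ at $v$, let $O$ be the set of previously processed offers located in $P_v$. Give $o$ one of $k$ colors that is not used by the $k-1$ best offers of $O$. (If a set has too few members, we take all of them.)

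The $k$ best offers of $O\cup\{o\}$ are either the $k$ best of $O$, or $o$ together with the $k-1$ best of $O$. By induction, the $k$ best offers on each $P_v$ therefore have distinct colors. Select the cheapest color class. □

### 3.2. Bounded Catalogs

**Theorem 3.4.** *For a $(\sigma,R)$-bounded catalog with $R\geq 1$, an $\eta$-label system can be computed in time $(2\sigma)^{O(R/\eta)}N^{O(1)}$.*

*Proof.* Let $\bar d$ be the largest sizing and $\bar c_u=c_{u,\bar d_u}$. Put
$$k=\lceil3R/\eta\rceil,\qquad L=\lceil\log_2(kn)\rceil,\qquad\gamma_i=2^ic(\bar d)/(kn).$$
An arc $u$ is *cheap* if $\bar c_u\le\gamma_0$. Otherwise, its *class* is the index $i\in\{1,\dots,L\}$ with $\gamma_{i-1}<\bar c_u\le\gamma_i$.

Given $d$, raise all cheap arcs to their largest size and call the result $\hat d$. Put $\rho_u=\lambda_u(\hat d_u)-\lambda_u(\bar d_u)$. For each arc $z$ that is not cheap, let $u$ maximize $\rho_u$ among the arcs of $P_z$ in the class of $z$. Place at $z$ the offer to raise $u$ to its largest size, with gain $\rho_u$ and price $\bar c_u\le2\bar c_z$.

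Carry out the offers selected by Lemma 3.3 to obtain $d'$. Then
$$c(d')\le c(d)+c(\bar d)/k+2c(\bar d)/k\le(1+\eta)\,c(d).$$

Define $\tau_v$ by (3) for $\hat d\le d'$. Let $Y_v$ consist of the arcs in $P_v$ whose offer has gain greater than $\tau_v$. None of these offers was selected, so $|Y_v|<k$. Moreover, $Y_v$ contains every $u\in P_v$ with $\rho_u>\tau_v$. Hence
$$y_v=\Lambda_v(\bar d)+\sum_{u\in Y_v}\rho_u$$
satisfies $|y_v-\Lambda_v(\hat d)|\le n\tau_v$.

Within one class, the gains of the offers do not decrease down $P_v$. So $Y_v$ is determined by the number of its members in each class. There are at most $\binom{k+L}{L}\le2^{k+1}kn$ choices for these numbers and at most $\sigma^k$ choices for $\hat d$ on $Y_v$. Let $X_v$ contain $y+j\tau/n$ for all resulting values $y$, all $\tau\in\Theta$, and all integers $|j|\le n(n+1)$. These sets do not depend on $d$. Since $\Lambda(\hat d)\le\Lambda(d)$, Lemma 3.2 completes the proof. □

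### 3.3. A Counting Lemma

For arbitrary catalogs, the possible enlargements may be far more expensive than the sizing itself, so only a few of them can be offered. We will split each arc into $L=O(\log N)$ steps of geometrically growing cost. Let $g_i(u)$ be the gain of step $i$ on arc $u$, and let $S_i$ be the set of arcs on which a sizing has taken this step. We must describe which steps of large gain have been taken on $P_v$.

Naming even one node for each $i$ would give $n^{L}$ descriptions, which is too many. The next lemma needs only a constant number of bits for most indices $i$.

Let $g_1,\dots,g_L$ be rational functions on the non-root nodes of $T$, and put
$$Q_i(v,\tau)=\{u\in P_v:g_i(u)>\tau\}.$$

**Lemma 3.5.** *Let $k\ge1$ be an integer. For each $v$ and $\tau$ there is a family $\mathcal F(v,\tau)$ of at most $n\,10^L(nL+1)^{3k}$ tuples of sets, computable in time polynomial in this bound and the input length, with the following property.*

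*For all sets $S_1,\dots,S_L$ of non-root nodes, there are sets $M_1,\dots,M_L$ of non-root nodes with*
$$M_i\cap S_i=\emptyset,\qquad|M_i|\le|S_i|+4\sum_{j\ge i}|S_j|,\tag{4}$$
*such that, for all $v$ and $\tau$,*
$$\sum_{i=1}^L|M_i\cap Q_i(v,\tau)|\le k\quad\Longrightarrow\quad\big(S_i\cap Q_i(v,\tau)\big)_{i=1}^L\in\mathcal F(v,\tau).$$

*Proof.* **Step 1: Clusters.** We use a standard centroid decomposition with two boundary nodes; cf. the top trees of Alstrup et al. (2005). Each *cluster* $C$ is a connected node set whose set $\partial C$ of outside neighbors has at most two elements. The first cluster is the whole tree.

In a cluster $C$, choose a node $z$ whose removal leaves components of size at most $|C|/2$. If $|\partial C|\le1$, put $Z(C)=\{z\}$. If $\partial C=\{x,y\}$, let $z'\in C$ be the node of the $x$–$y$ path closest to $z$, and put $Z(C)=\{z,z'\}$. The components of $C\setminus Z(C)$ are the *children* of $C$.

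A child again has at most two outside neighbors. This is clear in the first case. In the second, $z'$ lies on the path between any two of $x,y,z$, so a child has at most one neighbor other than $z'$.

The at most four nodes of $Z(C)\cup\partial C$ are the *portals* of $C$. The clusters containing a given node form a chain with at most $\log_2n+1$ members.

**Step 2: Visibility.** For each $i$, order the non-root nodes by $g_i$, breaking ties in a fixed way. The terms *$i$-larger* and *$i$-largest* refer to this order. A node $u$ is *$i$-visible* from $m$ if $u\in P_m$ and $u$ is the $i$-largest node on the path from $u$ to $m$.

The set $W_i(u)$ of all such $m$ is connected and contains $u$. Let $C_i(u)$ be the smallest cluster containing $W_i(u)$. Then
$$\text{every cluster }C\text{ with }u\in C\subseteq C_i(u)\text{ has a portal in }W_i(u).\tag{5}$$
Indeed, $W_i(u)$ would otherwise lie in a child of $C$. Nothing so far depends on the sets $S_i$.

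**Step 3: Marks.** Call a node *$i$-guarded* if it is a portal of $C_j(u)$ for some $j\ge i$ and $u\in S_j$. Build $M_i$ by two rules, skipping any choice from an empty set.

1. For each $u\in S_i$ in turn, add the $i$-largest node of $P_u\setminus S_i$ that is not yet in $M_i$.
2. For each $i$-guarded node $m$, add the $i$-largest node of $P_m\setminus S_i$.

Then (4) holds.

Now fix $v$ and $\tau$. Write $Q_i=Q_i(v,\tau)$ and $k_i=|M_i\cap Q_i|$, and assume $\sum_ik_i\le k$. We repeatedly use that a node of $P_v$ belongs to $Q_i$ if it is $i$-larger than a node of $Q_i$.

**Step 4: Indices with $k_i\ge1$.** For any $i$, call $u\in S_i\cap Q_i$ *regular* if $(Q_i\cap P_u)\setminus S_i\subseteq M_i$. Let $J_i$ be the set of the other nodes of $S_i\cap Q_i$.

For $u\in J_i$, some node of $(Q_i\cap P_u)\setminus S_i$ is never added to $M_i$. At the turn of $u$, Rule 1 therefore added an $i$-larger node of $P_u$, which lies in $Q_i$. Different turns add different nodes, so $|J_i|\le k_i$.

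Let $u_i$ be the lowest regular node. Then
$$S_i\cap Q_i=\big((Q_i\cap P_{u_i})\setminus M_i\big)\cup J_i,\tag{6}$$
where the first part is empty if there is no regular node.

For all $i$ with $k_i\ge1$, we record $M_i\cap Q_i$, $J_i$, and $u_i$. These are three lists, each with at most $k$ pairs of an index and a node. Hence there are at most $(nL+1)^{3k}$ possible records.

**Step 5: Indices with $k_i=0$.** Let $I$ be the set of those $i$ with $k_i=0$ and $S_i\cap Q_i\ne\emptyset$. For $i\in I$, Equation (6) reads $S_i\cap Q_i=Q_i\cap P_{u_i}$, so it remains to identify $u_i$. We claim the following for each $i\in I$ and each $i$-guarded node $m$.

(a) If $m$ lies on the path from $u_i$ to $v$, then $u_i$ is $i$-visible from $m$.

(b) No node of $Q_i$ strictly below $u_i$ is $i$-visible from $m$.

If (a) fails, let $p$ be a node on the path from $u_i$ to $m$ that is $i$-larger than $u_i$. If (b) fails, let $p$ be the visible node. In both cases, $p$ lies in $Q_i\cap P_m$ strictly below $u_i$, so $p\notin S_i$. By Rule 2, the $i$-largest node $p'$ of $P_m\setminus S_i$ belongs to $M_i$.

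In case (a), we have $p'\in P_m\subseteq P_v$. In case (b), the visibility of $p$ forces $p'\in P_p\subseteq P_v$. Since $p'$ equals $p$ or is $i$-larger, we obtain $p'\in Q_i$. This contradicts $k_i=0$ and proves both claims.

Next, $v\in C_i(u_i)$ holds for all $i\in I$. Otherwise, the path from $u_i$ to $v$ would contain a node $m\in\partial C_i(u_i)$. This node is $i$-guarded, so (a) would give $m\in W_i(u_i)\subseteq C_i(u_i)$, a contradiction.

Thus the clusters $C_i(u_i)$, $i\in I$, all belong to the chain of clusters containing $v$. For $i\in I$, let $K_i$ be the smallest of the clusters $C_j(u_j)$ with $j\in I$ and $j\ge i$. The sequence $(K_i)_{i\in I}$ is nondecreasing, and all portals of $K_i$ are $i$-guarded.

The node $u_i$ is $i$-visible from some portal $m_i$ of $K_i$. If $u_i\in K_i$, this follows from (5). If not, the path from $u_i$ to $v\in K_i$ meets $\partial K_i$, and (a) applies. Together with (b), we conclude that

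$$u_i\text{ is the lowest node of }Q_i\text{ that is }i\text{-visible from }m_i.$$

It therefore suffices to record $I$, the sequence $(K_i)_{i\in I}$, and which portal of $K_i$ is $m_i$. The set $I$ and the portal numbers allow at most $5^L$ choices. A chain with $h\le\log_2n+1$ members has $\binom{|I|+h-1}{|I|}\le2^Ln$ nondecreasing sequences of length $|I|$.

Let $\mathcal F(v,\tau)$ consist of the tuples obtained by decoding all possible records of Steps 4 and 5, discarding those that cannot be decoded. This family has the claimed size and does not depend on the sets $S_i$. □

### 3.4. Arbitrary Catalogs

**Theorem 3.6.** *An $\eta$-label system can be computed in time $N^{O(1/\eta)}$.*

*Proof.* Put $k=\lceil78/\eta\rceil$. If $k>N$, we list $\Lambda_v(d)$ for all of the at most $2^N$ sizings. So assume $k\le N$. Sizings of cost zero, if there are any, are covered by listing $\Lambda_v$ for the largest of them.

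For every other sizing $d$, one of the numbers $\Gamma=2^jc_{u,\delta}$ with $0\le j\le\lceil\log_2n\rceil$ satisfies $c(d)\le\Gamma\le2c(d)$. We construct sets for each such $\Gamma$ and take their union.

**The sets.** Put $L=\lceil\log_2(kn)\rceil$ and $\gamma_i=2^i\Gamma/(kn)$ for $0\le i\le L$. Let $d_u^i$ be the largest size of arc $u$ with cost at most $\gamma_i$, or its smallest size if there is none. For $1\le i\le L$, define
$$g_i(u)=\lambda_u(d_u^{i-1})-\lambda_u(d_u^i)\ge0.$$
Let $X_v$ consist of all numbers
$$\Lambda_v(d^0)-\sum_{i=1}^L\sum_{u\in F_i}g_i(u)+\rho+\frac{j\tau}{n},\tag{7}$$
where $\tau\in\Theta$, $(F_i)_i\in\mathcal F(v,\tau)$, $\rho$ is a sum of at most $k$ elements of $\Theta$ (repetitions allowed), and $j$ is an integer with $|j|\le n(nL+1)$. Since $10^L=N^{O(1)}$, these sets can be computed in time $N^{O(k)}$.

**The steps of a sizing.** Let $c(d)\le\Gamma\le2c(d)$. The componentwise maximum $\hat d$ of $d$ and $d^0$ costs at most $c(d)+\Gamma/k$. Let $i_u$ be the least $i$ with $\hat d_u\le d_u^i$, which exists because $\gamma_L\ge\Gamma$. Put
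$$S_i=\{u:i_u\ge i\},\qquad\rho_u=\lambda_u(\hat d_u)-\lambda_u(d_u^{i_u})\ge0.$$
Then $\rho_u=0$ if $i_u=0$, and
$$\Lambda_v(\hat d)=\Lambda_v(d^0)-\sum_{i=1}^L\sum_{u\in S_i\cap P_v}g_i(u)+\sum_{u\in P_v}\rho_u.\tag{8}$$
If $i_u\ge1$, then $\hat d_u=d_u$ and $c_{u,d_u}>\gamma_{i_u}/2$. Consequently,
$$\sum_{u:\,i_u\ge1}\gamma_{i_u}\le2\Gamma,\qquad\sum_{i=1}^L\gamma_i|S_i|\le4\Gamma.\tag{9}$$

**The enlargement.** Take the sets $M_i$ of Lemma 3.5 and make two kinds of offers.

- For each $i$ and $u\in M_i$, offer at $u$ to raise this arc to $d_u^i$, with price $\gamma_i$ and gain $g_i(u)$.
- For each $u$ with $i_u\ge1$, offer at $u$ to raise this arc to $d_u^{i_u}$, with price $\gamma_{i_u}$ and gain $\rho_u$.

Applied to $\hat d$, each offer raises the cost by at most its price and lowers the loss by at least its gain. For the first kind, this holds because $u\notin S_i$ implies $\hat d_u\le d_u^{i-1}$. By (4), (9), and $\sum_{i\le j}\gamma_i\le2\gamma_j$, the total price is at most
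$$9\sum_{i=1}^L\gamma_i|S_i|+2\Gamma\le38\,\Gamma.$$
Carry out the offers selected by Lemma 3.3, taking the largest size if several concern one arc. The resulting sizing $d'\ge\hat d$ satisfies
$$c(d')\le c(d)+39\,\Gamma/k\le(1+\eta)\,c(d).$$

**The labels.** Define $\tau_v$ by (3) for $\hat d\le d'$. Every selected offer on $P_v$ has gain at most $\tau_v$. Hence fewer than $k$ offers on $P_v$ have a greater gain. It follows that fewer than $k$ arcs $u\in P_v$ have $\rho_u>\tau_v$, and Lemma 3.5 gives
$$\big(S_i\cap Q_i(v,\tau_v)\big)_i\in\mathcal F(v,\tau_v).$$
Let $y_v$ arise from the right-hand side of (8) by deleting all terms $g_i(u)$ and $\rho_u$ that are at most $\tau_v$. Then $|y_v-\Lambda_v(\hat d)|\le nL\tau_v$. Lemma 3.2 yields a labeling $x\le\Lambda(\hat d)\le\Lambda(d)$ for $d'$ whose entries have the form (7). □

## 4. Approximation Schemes

We now combine the two directions of flow.

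**Lemma 4.1.** *Let $r,s$ be adjacent, and root the tree on $V_{r,s}$ at $r$. Let $X^1$ and $X^2$ be $\eta$-label systems for the losses $\Lambda^1_v(d)=\ell_d(r,v)$ and $\Lambda^2_v(d)=\ell_d(v,r)$. In time polynomial in $N$ and the size of these systems, one can compute a list $\mathcal L_{r,s}$ of sizings of this subtree with the following property. For every sizing $d$ of the subtree, some $\tilde d\in\mathcal L_{r,s}$ satisfies*
$$c(\tilde d)\le(1+2\eta)\,c(d),\qquad\underline p_{r,s}(\tilde d)\le\underline p_{r,s}(d),\qquad\bar p_{r,s}(\tilde d)\ge\bar p_{r,s}(d).$$

*Proof.* Consider all pairs $\alpha\in\bigcup_v(\underline\pi_v+X_v^1)$ and $\beta\in\bigcup_v(\bar\pi_v-X_v^2)$. Call $x\in X_v^1\times X_v^2$ *admissible at $v$* if $\underline\pi_v+x^1\le\alpha$ and $\bar\pi_v-x^2\ge\beta$. For admissible $x$, compute from the leaves upward
$$f_v(x)=\sum_{w\text{ child of }v}\min\big\{c_{w,\delta}+f_w(\xi):\ \delta\in D_w,\ \xi\text{ admissible at }w,\ \xi^t\ge x^t+\lambda_w^t(\delta)\text{ for }t=1,2\big\}.$$
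If $f_r(0,0)$ is defined and finite, it is the least cost of a sizing that has a pair of labelings admissible at every node. Add such a sizing to the list. It satisfies $\underline p_{r,s}\le\alpha$ and $\bar p_{r,s}\ge\beta$.

Given $d$, Definition 3.1 provides sizings $d^1,d^2\ge d$ with labelings $x^1,x^2$. The componentwise maximum of $d^1$ and $d^2$ has both labelings. Since costs are nondecreasing, it costs at most
$$c(d^1)+c(d^2)-c(d)\le(1+2\eta)\,c(d).$$
The labelings are admissible for
$$\alpha=\max_v(\underline\pi_v+x_v^1)\le\underline p_{r,s}(d),\qquad\beta=\min_v(\bar\pi_v-x_v^2)\ge\bar p_{r,s}(d).$$
The sizing listed for this pair has the required properties. □

**Algorithm 1.** For each arc $a$ with ends $r,s$:

1. Compute $\mathcal L_{r,s}$ and $\mathcal L_{s,r}$ with $\eta=\varepsilon/2$.
2. Combine each pair of members of these lists with each size of $a$.
3. Test each combination by Lemma 2.3.

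Return the cheapest feasible sizing found, or report infeasibility if there is none.

**Theorem 4.2.** *Under Assumption 2.1, Algorithm 1 returns a $(1+\varepsilon)$-approximation or correctly reports infeasibility. It runs in time $N^{O(1/\varepsilon)}$. For a $(\sigma,R)$-bounded catalog with constant $\sigma$ and $R$, it can be run in time $2^{O(1/\varepsilon)}N^{O(1)}$.*

*Proof.* Every returned sizing is feasible. Suppose that an optimal sizing $d$ exists, and take $r,s$ from Lemma 2.4. Keep the size of the arc between them, and replace $d$ on both sides as in Lemma 4.1. This preserves (1) and (2), so the new sizing is feasible. It costs at most $(1+\varepsilon)c(d)$ and is among those tested. The running times follow from Theorems 3.6 and 3.4. □

**Remark 4.3.** If only one node can supply, the standard approach gives an FPTAS. Root $G$ at that node, so that all losses toward the root vanish. Apart from conditions that do not involve $d$, Lemma 2.3 then says that
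$$\underline p_{y,z}(d)+\ell_d(z,y)\le\min_{u\in V_{z,y}}\bar\pi_u$$
for each node $y$ with parent $z$. It thus suffices to store the least attainable $\underline p_{y,z}$ for each value of the rounded cost. The next section shows that a second supplying node rules out an FPTAS unless P = NP.

## 5. Lower Bounds

The ETH states that there is an $\alpha>0$ such that 3-SAT with $n$ variables cannot be solved in time $O(2^{\alpha n})$. In Subset Sum, one asks whether some of $\nu$ given positive integers add up to a positive target $t$. The sparsification lemma of Impagliazzo et al. (2001) and the textbook reduction (Cormen et al. 2009, Section 34.5.5) have the following consequence.

**Fact 5.1.** *Under the ETH, there is an $\alpha>0$ such that Subset Sum cannot be solved in time $2^{\alpha\nu}$ times a polynomial in the input length.*

### 5.1. The Running Times Are Optimal

A *uniform path with sizes $\{1,\omega\}$* is an instance in which $G$ is a path, only its two ends can supply, and all nodes have the same potential bounds. Moreover, every arc has
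$$D_a=\{1,\omega\},\qquad c_{a,\delta}=\delta,\qquad\psi_a(\delta,q)=q|q|/\delta^5.$$

**Lemma 5.2.** *Let $s_1,\dots,s_m$, $t$, $k$, and $\omega$ be integers with $1\le k\le m$ and $\omega\ge2$. In polynomial time, one can construct a feasible uniform path with sizes $\{1,\omega\}$ and $p=m+k+1$ arcs with the following property. Its optimal cost is $p+(\omega-1)k$ if some $k$ of the numbers $s_j$ add up to $t$, and it is at least $p+(\omega-1)(k+1)$ otherwise.*

*Proof.* Replace each $s_j$ by $ks_j-t$, so that the target becomes zero. Put $Z=1+2\sum_j|s_j|$, and append $k$ copies of $Z$ and the number $-kZ-\sum_js_j$.

A choice of $k$ numbers that contains this last number has a negative sum. Any other choice that contains a copy of $Z$ has a positive sum. Hence the answer is unchanged, and the $p$ numbers now add up to zero. Sort them as $s_1\le\dots\le s_p$ and put
$$\mu=\Big(1+\sum_{j=1}^ps_j^2\Big)^{-1}.$$

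Take the path $v_0,\dots,v_p$ with $\bar b_{v_0}=\bar b_{v_p}=2$ and
$$|\underline b_{v_0}|=1+\mu s_1,\qquad|\underline b_{v_j}|=\mu(s_{j+1}-s_j)\ \ (0<j<p),\qquad|\underline b_{v_p}|=1-\mu s_p.$$
On the arc between $v_{j-1}$ and $v_j$, the largest flows are $1-\mu s_j$ forward and $1+\mu s_j$ backward.

Let $I$ be the set of arcs of size $\omega$, so that the cost is $p+(\omega-1)|I|$. Write
$$s(I)=\sum_{j\in I}s_j,\qquad\zeta(I)=\mu^2\sum_{j\in I}s_j^2,\qquad\kappa=1-\omega^{-5},\qquad H=p+\mu^2\sum_{j=1}^ps_j^2.$$
Since all $s_j$ add up to zero, the two end-to-end losses are
$$H-\kappa\big(|I|\mp2\mu s(I)+\zeta(I)\big).$$
Give every node the bounds $0$ and $H-\kappa k>0$. By Lemma 2.3, the sizing is feasible if and only if
$$|I|+\zeta(I)\ge k+2\mu|s(I)|.\tag{10}$$
The set of all arcs satisfies (10). Since $0\le\zeta(I)<\mu\le1$, a set with $|I|\le k$ satisfies (10) exactly if $|I|=k$ and $s(I)=0$. □

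**Theorem 5.3.**

*(a) Under the ETH, there is no function $f$ for which $(1+\varepsilon)$-approximations on uniform paths can be computed in time $f(1/\varepsilon)N^{o(1/\varepsilon)}$. Here, $\omega$ is part of the input.*

*(b) Under the ETH, $(1+\varepsilon)$-approximations on uniform paths with sizes $\{1,2\}$ cannot be computed in time $2^{o(1/\varepsilon)}N^{O(1)}$. These instances have no FPTAS unless P = NP.*

*Proof.* Consider a Subset Sum instance with $\nu$ numbers, total $\Sigma$, and target $t\le\Sigma$.

(a) We use the usual grouping argument; cf. Pătraşcu and Williams (2010). Fix $k$ and split the numbers into $k$ groups with at most $\lceil\nu/k\rceil$ members each. Let $Z=k\Sigma+1$. For each subset of group $i$, create a new number equal to its sum plus $Z(k+1)^{i-1}$. The new target is
$$t+Z\sum_{i=1}^k(k+1)^{i-1}.$$
Compare residues modulo $Z$ and then digits in base $k+1$. This shows that $k$ new numbers reach the target exactly if there is one from each group and their subsets together have sum $t$.

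Apply Lemma 5.2 with $\omega=p+1$. The optimal cost is $p(k+1)$ for a yes-instance and at least $p(k+2)$ otherwise. So $\varepsilon=1/(k+2)$ distinguishes the two cases.

For fixed $k$, the length $N$ is at most $2^{\nu/k}$ times a polynomial in the original input length. An algorithm with time $f(1/\varepsilon)N^{g(1/\varepsilon)}$ would thus solve Subset Sum in time $2^{(g(k+2)+O(1))\nu/k}$ times a polynomial. If $g(x)=o(x)$, a large enough constant $k$ contradicts Fact 5.1.

(b) Append $\nu$ zeros and apply Lemma 5.2 with $k=\nu$ and $\omega=2$. The optimal cost is $4\nu+1$ for a yes-instance and at least $4\nu+2$ otherwise. Hence $\varepsilon=1/(4\nu+2)$ decides Subset Sum, which proves both claims. □

The instances in (b) have a $(2,2)$-bounded catalog. So both bounds of Theorem 4.2 are matched.

### 5.2. The Assumptions Are Needed

**Theorem 5.4.** *Deciding whether a feasible sizing exists becomes NP-hard after any one of the following changes to the model:*

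*(a) $G$ may contain one cycle.*

*(b) The condition $\underline b\le0\le\bar b$ is dropped.*

*(c) Assumption 2.1(a) is dropped.*

*This holds even with equal potential bounds at all nodes and at most two sizes per arc. In each case, no approximation factor is achievable in polynomial time unless P = NP.*

*Proof.* Take a Subset Sum instance $s_1,\dots,s_\nu$ with total $\Sigma$ and target $0<t<\Sigma$. Write $\phi(q)=q|q|$, and say that an arc with loss $\rho\,\phi(q)$ has *resistance* $\rho$. Capacities that are not mentioned are zero.

A *selector* is a path of $\nu$ arcs with sizes $\{1,2\}$, in which arc $j$ has resistance $32s_j/(\delta^5(\Sigma+31t))$. If $I$ is its set of arcs of size 1, its total resistance is
$$\rho=\frac{\Sigma+31s(I)}{\Sigma+31t}.$$
Thus $\rho=1$ is attainable exactly for yes-instances. The potentials inside a selector lie between those at its ends. In (a) and (b), all other arcs have a single size.

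(a) Take nodes $u,x,y,w$ with $\bar b_u=2$, $\bar b_y=1$, and $\underline b_w=-3$. Join $u$ to $x$ by a selector. Add arcs $(u,w)$, $(x,w)$, and $(y,x)$ with resistances $5$, $1$, and $1$. All potentials must lie in $[0,5]$. If $q$ is the flow through the selector and we normalize $\pi_w=0$, then
$$\pi_u=5\phi(b_u-q)=\pi_x+\rho\,\phi(q),\qquad\pi_x=\phi(b_y+q),\qquad\pi_y=\pi_x+\phi(b_y).$$
For $b_u=2$ and $b_y=1$, the condition $\pi_u-\pi_w\le5$ forces $q\ge1$, and $\pi_y-\pi_w\le5$ forces $q\le1$. Hence feasibility implies $q=1$ and $\rho=1$.

Conversely, let $\rho=1$ and take any scenario. If $q\le1$, then $\pi_x\le4$ and thus $\pi_u\le5$. If $q>1$, then $\pi_u<5$ and thus $\pi_x<4$. Moreover, $\pi_u\ge\pi_x\ge0$ if $q\ge0$, and $\pi_x\ge\pi_u\ge0$ if $q<0$. Since $\pi_x\le\pi_y\le\pi_x+1$, all bounds hold.

(b) Take nodes $v_0,\dots,v_4$ with $\underline b=\bar b=(1,-2,2,-2,1)$. Join consecutive nodes by an arc of resistance 2, a selector, an arc of resistance 1, and an arc of resistance 2. Up to a shift, their potentials are
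$$2,\quad0,\quad\rho,\quad\rho-1,\quad\rho+1.$$
They fit into $[0,2]$ if and only if $\rho=1$.

(c) Take a path $u,v_0,\dots,v_\nu$ with $\bar b_u=1$, $\underline b_{v_0}=-2$, $\underline b_{v_\nu}=-1$, and $\bar b_{v_\nu}=2$. The first arc has a single size with resistance $3\Sigma-2t$. Its largest flows are 1 forward and 0 backward. On all other arcs, they are 1 forward and 2 backward.

Give the arc between $v_{j-1}$ and $v_j$ two sizes with piecewise linear functions, whose values at the flows $(1,2)$ are $(s_j,4s_j)$ and $(2s_j,3s_j)$. If $I$ is the set of arcs with the second size, the end-to-end losses are
$$4\Sigma-2t+s(I)\qquad\text{and}\qquad4\Sigma-s(I).$$
With the bounds $[0,4\Sigma-t]$, Lemma 2.3 shows that feasibility is equivalent to $s(I)=t$. □

The instances in (b) have exactly one scenario. Unless P = NP, sizing a path for one prescribed load therefore admits no polynomial-time approximation at all, whereas sizing any tree for the whole set $B$ admits an approximation scheme.

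## 6. Conclusion

For trees that satisfy Assumption 2.1, robust discrete arc sizing can be approximated arbitrarily well in polynomial time without relaxing any potential bound. Under the ETH, the exponent must grow linearly in $1/\varepsilon$. For bounded catalogs, this dependence moves into a separate factor $2^{\Theta(1/\varepsilon)}$. One cycle, capacities that exclude zero, or unordered sizes each make even feasibility NP-hard.

The constants in our exponents are large, and we do not claim that the schemes compete with mixed-integer programming in practice. Their best values remain open. It would also be interesting to know whether label systems extend to trees with compressors or control valves.
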